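\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\supp}{supp}
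\DeclareMathOperator{\polylog}{polylog}

\title{Estimating the Hierarchical Clustering Cost in Graph Streams:\\ Near-Optimal Lower Bounds and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta's objective measures how well a similarity graph can be organized into a hierarchy of clusters. On $n$ vertices, the total edge weight already estimates the optimal cost to within a factor of $n/2$. We study how much a streaming algorithm can improve on this trivial estimate. Assadi, Chatziafratis, {\L}\k{a}cki, Mirrokni, and Wang (COLT 2022) ruled out ratio $n^{1/2-\delta}$ in one pass and polylogarithmic space, and ratio $o(\log n/\log\log n)$ in polylogarithmically many passes and $n^{1-\Omega(1)}$ space. We prove the following:
\begin{itemize}
\item For every $p$, achieving ratio $o(n/(p\log^2 n))$ in $p$ passes requires $\Omega(n/p)$ bits, even on unweighted graphs of bounded degree. This implies both earlier bounds and raises their ratios to $n/\polylog n$.
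\item In one pass, achieving ratio $o(n/(\log n\log\log n))$ requires $\Omega(n\log n)$ bits. Up to a $(\log\log n)^{O(1)}$ factor, this much space suffices to find a $(1+\varepsilon)$-approximate hierarchy.
\item The ratio in the first bound is optimal up to logarithmic factors: $p$ passes and $p^{O(1)}\log n$ bits suffice for ratio $O(n\log^{3/2}p/p)$ on weighted graphs.
\end{itemize}
The lower bounds rest on a pointer chasing problem whose paths have random lengths. The algorithm tests whether adjacent vertices have similar regularized PageRank vectors.
\end{abstract}

\section{Introduction}

Hierarchical clustering (HC) summarizes a dataset by a rooted tree with the data points as leaves, in which similar points should be separated as late as possible. When the similarities form a very large graph, it is natural to compute this tree in the \emph{graph streaming model}, where an algorithm scans the list of edges one or more times with little memory.

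Writing down a tree on $n$ points takes $\Omega(n\log n)$ bits, and slightly more space is enough to find a good one in a single pass~\cite{ACLMW22,AKLP22}. Sometimes, however, one only wants to know whether the data has hierarchical structure at all. The answer is then a single number, the cost of the best tree, and the size of the output is no obstacle to using far less memory. This leads to the following question:
\begin{center}
\emph{How accurately can the cost of the best hierarchy be estimated\\ in $p$ passes, with memory much smaller than the number of data points?}
\end{center}
We show that the answer is a ratio of $n/p$, up to logarithmic factors, for every memory size between $p^{O(1)}\log n$ and $o(n/p)$.

\subsection{Background, Problem Definition, and Related Work}

We use the objective of Dasgupta~\cite{Das16}, in which each edge pays its weight times the size of the smallest cluster containing both of its endpoints (Problem~\ref{prob:hc}). If the edges have total weight $W$, the optimal cost $\OPT(G)$ lies between $2W$ and $nW$. One counter therefore gives ratio $n/2$.

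Streaming algorithms for this objective were first studied by Assadi, Chatziafratis, {\L}\k{a}cki, Mirrokni, and Wang~\cite{ACLMW22} and by Agarwal, Khanna, Li, and Patil~\cite{AKLP22}. Both papers reduce the problem to cut sparsification, and the latter shows that a $(1\pm\varepsilon)$-cut sparsifier preserves the cost of every tree to within $1\pm\varepsilon$. With the sparsifier of Cohen-Addad, Woodruff, Xie, and Zhou~\cite[Theorem~1.1]{CWXZ25}, this gives a one-pass $(1+\varepsilon)$-approximation in $n\log n\cdot(\log\log n)^{O(1)}$ bits and exponential time, for any constant $\varepsilon>0$.

For estimating the value to within a large factor, the strongest lower bounds we know of are Results~2 and~3 of~\cite{ACLMW22}, shown in Table~\ref{tab:results}. The first gives nearly linear space but a sublogarithmic ratio. It is derived from the noisy gap cycle counting bound of Assadi and N~\cite{AN21}. The second, which is the main lower bound of~\cite{ACLMW22}, gives a polynomial ratio, but the product of the ratio and the space stays below $\sqrt n$. These bounds are consistent with a one-pass $\sqrt n$-approximation in logarithmic space, and with a two-pass $O(\log n)$-approximation in logarithmic space.

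\subsection{Our Contributions}

Our main result is a lower bound in which the space and the ratio are nearly linear at the same time.

\begin{result}\label{res:multi}
For every $p\ge1$, estimating $\OPT(G)$ in $p$ passes with ratio $o\big(\frac{n}{p\log n\cdot\log(p\log n)}\big)$ requires $\Omega(n/p)$ bits of space.
\end{result}

The hard graphs are simple, unweighted, and have maximum degree $7$, and the running time is unrestricted. For $p=\polylog n$, Result~\ref{res:multi} implies both of the bounds above. It also applies to polynomially many passes. For example, ratio $\sqrt n$ in $n^{0.49}$ passes requires $\Omega(n^{0.51})$ bits.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Passes & Ratio & Space in bits\\
\hline
\cite[Result 2]{ACLMW22} & $\polylog n$ & $o(\log n/\log\log n)$ & $\Omega(n/\polylog n)$\\
\cite[proof of Result 3]{ACLMW22} & $1$ & $o(n^{1/2-\delta})$ & $\Omega(n^{\delta}/\log n)$\\
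\hline
Result~\ref{res:multi} & $p$ & $o(n/(p\log n\log(p\log n)))$ & $\Omega(n/p)$\\
Result~\ref{res:one} & $1$ & $o(n/(\log n\log\log n))$ & $\Omega(n\log n)$\\
Result~\ref{res:alg} (algorithm) & $p$ & $O(n\log^{3/2}p/p)$ & $p^{O(1)}\log n$\\
\hline
\end{tabular}
\caption{Bounds for estimating $\OPT(G)$.}\label{tab:results}
\end{table}

In a single pass we gain a further logarithmic factor in the space.

\begin{result}\label{res:one}
Estimating $\OPT(G)$ in one pass with ratio $o\big(\frac{n}{\log n\log\log n}\big)$ requires $\Omega(n\log n)$ bits of space.
\end{result}

Together with~\cite{AKLP22,CWXZ25}, this determines the one-pass space complexity up to a $(\log\log n)^{O(1)}$ factor, for all ratios from $1+\varepsilon$ to $o(n/(\log n\log\log n))$.

The ratio in Result~\ref{res:multi} decreases linearly with the number of passes. Our last result shows that it has to.

\begin{result}\label{res:alg}
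For every $2\le p\le n$, there is a $p$-pass algorithm that uses $p^{O(1)}\log n$ bits and estimates $\OPT(G)$ with ratio $O(n\log^{3/2}p/p)$.
\end{result}

Thus, for a small constant $\delta>0$, the ratio $n^{1-\delta}$ has a threshold at about $n^\delta$ passes. A polylogarithmic factor below the threshold, $\Omega(n^{1-\delta})$ bits are necessary. A polylogarithmic factor above it, $n^{O(\delta)}$ bits suffice. We do not determine the exact logarithmic factors in the threshold, nor whether the space bound $\Omega(n/p)$ is tight when $p$ is polynomial in $n$.

\subsection{Our Techniques}

\paragraph{Lower bound results.}
As in~\cite{ACLMW22}, the gap in cost comes from comparing an expanding graph to a graph with small components. Their instances are random expanders. We instead fix one public expander and replace each of its edges by a \emph{switch}: two paths of length $O(p\log n)$ that either both join the two endpoints, or both return to where they started. If all switches are of the first kind, the cost is nearly $n^2/p$. If all are of the second kind, the cost is nearly $n$. The kind of a switch is the XOR of bits written along a hidden path. This encoding of an XOR by two crossing paths, the mirrored permutations that keep the endpoints public, and the hybrid argument over switches all come from work on gap cycle counting~\cite{VY11,AN21,AS23}.

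The bound of~\cite{AN21} has the form $p^{-5}(n/k)^{1-O(p/k)}$ for paths of length $k$, which falls short of $\Omega(n/p)$ and $\Omega(n\log n)$. We therefore analyze a different problem. Its graph has no layers: all paths run through one pair of random bijections, and a path ends when it happens to hit one of a few sinks. No matter which arcs the players have learned, the number of known stretches that lead to a sink equals the number of sinks. Learning a small constant fraction of all arcs therefore gives little help in finishing a given path.

To make this precise we use the density-restoring partitions of G\"o\"os, Pitassi, and Watson~\cite{GPW17}. They were applied to pointer chasing by Mao, Yang, and Zhang~\cite{MYZ24}, and to random matchings by Fei, Minzer, and Wang~\cite{FMW25,FMW26}, who also obtain $\Omega(n/p)$ bounds for certain constraint satisfaction problems. The XOR along unfinished paths is controlled by hypercontractivity, following~\cite{GKKRW07}. Result~\ref{res:one} uses a separate second moment argument.

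\paragraph{Algorithmic results.}
If $\OPT(G)$ is small, then removing a small fraction of the weight leaves only small pieces. We look for such a partition locally, in the spirit of partition oracles~\cite{HKNO09,KSS21} and PageRank clustering~\cite{ACL06}. An entropy argument of the type used in~\cite{BDKY15} shows that adjacent vertices have similar PageRank vectors, and correlated sampling~\cite{KT02} turns similar vectors into a partition. The underlying walks have about $p^2$ steps, so they cannot be simulated in $p$ passes. We compute a variant of $\ell_1$-regularized PageRank~\cite{FRSCM19} by the accelerated proximal gradient method instead. Acceleration for this objective has been studied with the aim of reducing total work; see~\cite{FM26}. Here it reduces the number of passes.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are to base $2$, except for $\ln$. We write $(N)_j=N(N-1)\cdots(N-j+1)$, and use that $(N)_j\ge(N/e)^j$ for $j\le N$. For a vector $x$ and a set $C$ of coordinates, $x(C)=\sum_{c\in C}x(c)$. The coordinatewise positive part of $x$ is $x_+$.

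\subsection{Problem Definition}

\begin{problem}[Estimating Dasgupta's cost]\label{prob:hc}
Let $G=(V,E,w)$ be a graph on $n$ vertices, and let $\TT$ be a rooted tree with leaf set $V$. A \emph{cluster} of $\TT$ is the set of leaves below a node. Writing $\TT_{uv}$ for the smallest cluster that contains $u$ and $v$, define
\[
\OPT(G)=\min_{\TT}\sum_{uv\in E}w(uv)\cdot|\TT_{uv}|.
\]
An algorithm has \emph{ratio} $\alpha\ge1$ if, on every input, its output lies in $[\OPT(G),\alpha\cdot\OPT(G)]$ with probability at least $2/3$.
\end{problem}

Weights are positive integers bounded by a polynomial in $n$, and $W$ is their sum. Each edge appears once in the stream, with its weight. The order is adversarial and is the same in every pass. Our lower bounds allow the algorithm free random bits.

\subsection{Standard Results on Dasgupta's Cost}

\begin{fact}[\cite{Das16}]\label{fact:hc}
We have $2W\le\OPT(G)\le nW$, and some optimal tree is binary. The optimal cost is additive over connected components. A path or cycle on $h\ge2$ vertices with unit weights has optimal cost $O(h\log h)$.
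\end{fact}

\subsection{Standard Technical Tools}

\begin{proposition}[\cite{Hoe63}]\label{prop:chernoff}
A hypergeometric random variable $X$ satisfies $\Pr(X\le\E X/2)\le e^{-\E X/8}$.
\end{proposition}

\begin{proposition}[\cite{Bol88}]\label{prop:expander}
There is a constant $\eta\in(0,1)$ such that for every large even $m$, some $3$-regular graph on $m$ vertices has at least $\eta|C|$ edges leaving every set $C$ of at most $m/2$ vertices.
\end{proposition}

\begin{proposition}[Hypercontractivity; see {\cite[Chapter 9]{OD14}}]\label{prop:hyper}
For $g:\{0,1\}^h\to\mathbb R$, let $\hat g(J)=\E_y[g(y)(-1)^{y(J)}]$. For every $\rho\in[0,1]$,
\[
\sum_{J\subseteq[h]}\rho^{|J|}\hat g(J)^2\le\big(\E|g|^{1+\rho}\big)^{2/(1+\rho)}.
\]
\end{proposition}

\begin{proposition}[Correlated sampling~\cite{KT02}]\label{prop:coupling}
Given finitely many distributions $\mu_v$ on a finite set, there are jointly distributed $\xi_v\sim\mu_v$ with $\Pr(\xi_u\ne\xi_v)\le\|\mu_u-\mu_v\|_1$ for all $u,v$.
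\end{proposition}

\begin{proposition}[{\cite[Theorem 10.42]{Beck17}}]\label{prop:fista}
On a Euclidean space, let $f$ be $L$-smooth and $\sigma$-strongly convex, and let $g$ be proper, closed, and convex. Let $x^*$ minimize $F=f+g$, and put $b=\sqrt{L/\sigma}$. Starting from $y_0=x_0$, the iterates
\[
x_{j+1}=\operatorname{prox}_{g/L}\big(y_j-\nabla f(y_j)/L\big),\qquad y_{j+1}=x_{j+1}+\tfrac{b-1}{b+1}(x_{j+1}-x_j)
\]
satisfy $F(x_j)-F(x^*)\le(1-1/b)^j\big(F(x_0)-F(x^*)+\frac\sigma2\|x_0-x^*\|^2\big)$.
\end{proposition}

\section{Lower Bounds for Nearly Linear Approximation Ratios}\label{sec:lower}

The following theorem formalizes Results~\ref{res:multi} and~\ref{res:one}.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all large $n$ and all $p\ge1$. Every $p$-pass algorithm that estimates $\OPT(G)$ on simple unweighted $n$-vertex graphs of maximum degree $7$ with ratio
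\[
\alpha\le\frac{c\,n}{p\log n\cdot\log(p\log n)}
\]
uses at least $cn/p$ bits. If $p=1$, it uses at least $cn\log n$ bits.
\end{theorem}

We derive it from the hardness of a gap problem.

\begin{theorem}\label{thm:gap}
There are constants $c_0,C_0>0$ such that the following holds for large $n$ and $p\log n\le c_0n$. Consider simple unweighted $n$-vertex graphs of maximum degree $7$ in the two cases
\begin{itemize}
\item \textbf{Case 1:} $\OPT(G)\ge c_0n^2/(p\log n)$;
\item \textbf{Case 2:} $\OPT(G)\le C_0n\log(p\log n)$.
\end{itemize}
Distinguishing them in $p$ passes with probability $2/3$ requires $\Omega(n/p)$ bits, and $\Omega(n\log n)$ bits if $p=1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} (assuming Theorem~\ref{thm:gap})]
Take $c$ smaller than $c_0$, than $c_0/C_0$, and than the constants in the two space bounds. Since $\alpha\ge1$, we have $p\log n\le c_0n$. The quotient of the thresholds in the two cases exceeds $\alpha$, so the estimate distinguishes the cases.
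\end{proof}

\subsection{A High-Level Overview of the Proof of Theorem~\ref{thm:gap}}

Step one defines a three-player game, Path Parity, whose answer is the XOR of the bits on a few hidden paths. Step two builds a graph from the inputs of this game. The graph is in Case~1 if certain parities are all $1$, and with high probability in Case~2 if they are all $0$. Steps three and four show that one such parity cannot be predicted even with inverse polynomial advantage, in many rounds and in one round respectively. A hybrid argument that flips the parities one at a time then proves the theorem. Throughout this section, $\gamma=10^{-4}$.

\subsection{Step One: The Path Parity Problem}

\begin{problem}[Path Parity, $\PP_{N,t,\ell}$]
Let $U$ be the disjoint union of a set $S$ of $t$ \emph{sources}, a set $T$ of $t$ \emph{sinks}, a set $L$ of size $N-t$, and a set $R$ of size $N$. A publicly known set of $\ell$ sources is \emph{marked}. Three players receive independent, uniformly random inputs:
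\begin{itemize}
\item Alice receives a bijection $A:S\cup L\to R$;
\item Bob receives a bijection $B:R\to L\cup T$;
\item Carol receives a string $x\in\{0,1\}^U$.
\end{itemize}
The arcs $y\to A(y)$ and $y\to B(y)$ partition $U$ into $t$ directed source-to-sink paths and some cycles. Let $V(A,B)$ be the vertex set of the \emph{marked paths}, those starting at marked sources. The players must predict $Z=x(V(A,B))\bmod2$.
\end{problem}

We identify a bijection with its set of arcs. In each \emph{round} of a protocol, Alice, Bob, and Carol, in this order, each write a message on a shared blackboard. A message of $s$ bits has at most $2^s$ possible values. The output bit $o$ is a function of the transcript, and the \emph{advantage} of the protocol is $|\E(-1)^{Z+o}|$. Since $Z$ is uniform, this equals $|\Pr(o=1\mid Z=1)-\Pr(o=1\mid Z=0)|$.

\begin{lemma}\label{lem:pp}
Let $N$ be large, let $\ell$ be even, and suppose that $pt\le\gamma N$ and $\log N\le\ell\le\gamma t/32$. A deterministic $p$-round protocol for $\PP_{N,t,\ell}$ with $s$-bit messages has advantage at most $4\cdot2^{-\ell}$ if either
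\[
\text{(a)}\quad s\le\gamma N/p,\qquad\text{or}\qquad\text{(b)}\quad p=1\ \text{ and }\ s\le\gamma N\log N.
\]
\end{lemma}

We prove the lemma in Sections~\ref{sec:multi} and~\ref{sec:one}. First we describe the distribution of the paths.

\begin{observation}\label{obs:list}
Fix $A$ and an order of the sources. Trace their paths in this order, and list the heads of the $B$-arcs as they are met. Append the remaining elements of $L$ in random order. The resulting list is a uniformly random ordering of $L\cup T$. In particular, any fixed set of at least $16\ell N/t$ positions contains fewer than $\ell$ sinks with probability at most $4^{-\ell}$.
\end{observation}
\begin{proof}
Each step evaluates $B$ at a new point, so the value is uniform among the elements not yet listed. The number of sinks in the given positions is hypergeometric with mean at least $16\ell$, and Proposition~\ref{prop:chernoff} gives the bound $e^{-2\ell}\le4^{-\ell}$.
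\end{proof}

Under the hypotheses of Lemma~\ref{lem:pp}, we have $\lfloor\gamma N\rfloor\ge\gamma N/2\ge16\ell N/t$. Tracing the marked sources first, we get
\begin{equation}\label{eq:long}
\Pr(\text{the marked paths contain more than $\gamma N$ arcs of $B$})\le4^{-\ell}.
\end{equation}

\subsection{Step Two: From Path Parity to Hierarchical Clustering}\label{sec:graph}

Given $n$ and $p$ as in Theorem~\ref{thm:gap}, set
\[
\ell=2\lceil\log n\rceil,\qquad k=2p/\gamma,\qquad D=16k\ell=\Theta(p\log n).
\]
Let $m$ be the largest even integer that is at most $n/(300D)$. By taking $c_0$ small, we may assume that $m$ exceeds any desired constant. In particular, $m\ge n/(600D)$. Set
\[
M=3m/2,\qquad t=32M\ell,\qquad N=kt=2MD.
\]
Then $n/200\le N\le n/100$. Let $X$ be the expander on $m$ vertices from Proposition~\ref{prop:expander}, with its edges numbered $1,\dots,M$.

Take inputs $(A,B,x)$ of Path Parity with these values of $N$ and $t$. Order the sources, and divide the first $M\ell$ of them into $M$ consecutive \emph{groups} of size $\ell$. Let $z_i$ be the XOR of $x$ over the paths of group $i$. We build a graph $G(A,B,x)$ in two parts.

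\paragraph{The switches.}
For each $y\in U$ and each \emph{lane} $b\in\{0,1\}$, create four vertices $y_b^{\inn},y_b^{\out},\bar y_b^{\inn},\bar y_b^{\out}$. For both values of $b$, add the following edges:
\begin{enumerate}
\item $\{u_b^{\out},v_b^{\inn}\}$ and $\{\bar u_b^{\out},\bar v_b^{\inn}\}$, for each arc $u\to v$ of $A$ or $B$;
\item $\{y_b^{\inn},y_{b\oplus x(y)}^{\out}\}$ and $\{\bar y_b^{\inn},\bar y_b^{\out}\}$, for each $y\in U$;
\item $\{y_b^{\out},\bar y_b^{\out}\}$, for each sink $y$;
\item $\{\bar u_b^{\inn},v_b^{\inn}\}$, whenever the source $v$ immediately follows the source $u$ in a group.
\end{enumerate}
So far all degrees are at most two. Start at $u_b^{\inn}$ for a source $u$. The graph follows the path of $u$ to its sink, and changes lanes at each $y$ with $x(y)=1$. It then returns to $u$ through the barred vertices without changing lanes, and continues to the next source of the group.

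If $u$ and $v$ are the first and last sources of group $i$, call $u_b^{\inn}$ and $\bar v_b^{\inn}$ its \emph{entry} and \emph{exit} in lane $b$. The group thus forms two disjoint paths, which we call \emph{wires}. The wire from the entry in lane $b$ ends at the exit in lane $b\oplus z_i$.

\paragraph{The expander.}
For each vertex of $X$, create a path on $q=\lceil n/(2m)\rceil\le300D$ new vertices. We call this path a \emph{tail}, and one of its ends a \emph{hub}. If the $i$-th edge of $X$ is $\{a,a'\}$, join the entry and exit of group $i$ in lane $0$ to the hub of $a$, and those in lane $1$ to the hub of $a'$.

We have used $8(2N+t)+mq\le n/4+n/2+m\le n$ vertices. Add isolated vertices to reach exactly $n$. The graph is simple, and its maximum degree is $7$.

Let $\cE$ be the event that each group has at most $D$ arcs of $B$ on its paths, that each other path has at most $D$ arcs of $B$, and that the cycles together have at most $D$ arcs of $B$. This event depends only on $(A,B)$. It holds whenever every $D$ consecutive positions of the list in Observation~\ref{obs:list} contain at least $\ell$ sinks. Since $D=16\ell N/t$,
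\begin{equation}\label{eq:good}
\Pr(\overline{\cE})\le N\cdot4^{-\ell}\le n^{-3}.
\end{equation}

\begin{lemma}\label{lem:cost}
If $z=1^M$, then $\OPT(G)=\Omega(n^2/D)$. If $z=0^M$ and $\cE$ holds, then $\OPT(G)=O(n\log D)$.
\end{lemma}
\begin{proof}
Let $z=1^M$. Then the edges of $X$ are represented by edge-disjoint paths between the corresponding hubs. In an optimal binary tree, walk down from the root, always to the child with more tail vertices. We meet a cluster $C$ that contains between $1/3$ and $2/3$ of the $mq$ tail vertices. In particular, $|C|\ge n/6$.

We claim that at least $\eta m/6$ edges leave $C$. This is clear if $C$ splits at least $m/6$ tails. Otherwise, at least $m/6$ tails lie entirely inside $C$ and at least $m/6$ lie entirely outside. The hubs in $C$ then define a cut of $X$ with at least $\eta m/6$ edges, and the path representing each of them contains an edge leaving $C$. Every edge leaving $C$ pays more than $|C|$, so $\OPT(G)\ge\eta mn/36=\Omega(n^2/D)$.

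Now let $z=0^M$, and assume $\cE$. Both ends of each wire are attached to the same hub. A component with a hub therefore consists of one tail and three wires, and every other component is a path or a cycle. A path or cycle of $A\cup B$ is blown up only by a constant factor in $G$, so by $\cE$ all components have $O(D)$ vertices. In a component with a hub, splitting off the hub costs $7$ times the size of the component and leaves disjoint paths. Fact~\ref{fact:hc} gives $\OPT(G)=O(n\log D)$.
\end{proof}

\subsection{Step Three: A Multi-Round Lower Bound for Path Parity}\label{sec:multi}

We prove Lemma~\ref{lem:pp}(a), for general parameters $N,t,\ell$ as in that lemma. We may take $s=\gamma N/p$.

\subsubsection*{Refining the protocol}

Let $\cA$ be a nonempty set of inputs of Alice that all contain a set $F_A$ of arcs, called \emph{fixed} arcs. The \emph{density} of $(\cA,F_A)$ is $|\cA|/(N-|F_A|)!$, which is at most $1$. The pair is \emph{spread} if every set $Y$ of at most $N-|F_A|$ arcs outside $F_A$ satisfies
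\begin{equation}\label{eq:spread}
\Pr_{A\in\cA}(Y\subseteq A)\le\frac{2^{|Y|}}{(N-|F_A|)_{|Y|}}.
\end{equation}
When $|F_A|\le N/2$, the right side is at most $(4e/N)^{|Y|}\le(11/N)^{|Y|}$. Initially $\cA$ contains all bijections and $F_A=\emptyset$. This pair is spread and has density $1$.

We keep the pair spread by letting Alice announce extra information. Suppose that her message shrinks the set of consistent inputs from $\cA$ to $\cA'$. Partition $\cA'$ as follows. Start with $\cA''=\cA'$, and repeat until $\cA''$ is empty:
\begin{enumerate}
\item Choose an inclusion-maximal set $Y$ of arcs outside $F_A$ with $\Pr_{A\in\cA''}(Y\subseteq A)\ge2^{|Y|}/(N-|F_A|)_{|Y|}$. One exists because the empty set qualifies.
\item Make $\{A\in\cA'':Y\subseteq A\}$ a part, with fixed arcs $F_A\cup Y$, and remove it from $\cA''$.
\end{enumerate}
Each part is spread, by the maximality of $Y$. Its density is at least $2^{|Y|}|\cA''|/|\cA|$ times that of $(\cA,F_A)$, where $\cA''$ is the set from which the part was taken. Alice announces the part that contains her input, and it becomes the new pair.

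Bob maintains $(\cB,F_B)$ in the same way. Carol announces nothing extra, and $\cX$ denotes her set of consistent inputs. The original messages and the output are unchanged. Conditioned on any prefix of the refined transcript, the input is uniform on $\cA\times\cB\times\cX$. Write $F=F_A\cup F_B$; this set only grows.

\begin{claim}\label{clm:small}
With probability at least $1-2^{-\ell}$, the protocol ends with $|F|\le6\gamma N$ and $|\cX|\ge2^{|U|-2\gamma N}$.
\end{claim}
\begin{proof}
A message has at most $2^s$ values. It therefore shrinks the sender's set by a factor of more than $2^{2s}$ with probability at most $2^{-s}$. In a partition step, the parts created after $|\cA''|$ drops below $2^{-s}|\cA'|$ have total conditional probability at most $2^{-s}$. There are $5p$ such bad events. Since $5p\le N\le2^\ell$ and $s\ge t\ge2\ell$, their union has probability at most $2^{-\ell}$.

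Suppose that none occurs. Then $|\cX|\ge2^{|U|-2ps}$. Each of Alice's turns multiplies her density by at least $2^{|Y|-3s}$. The density never exceeds $1$, so $|F_A|\le3ps=3\gamma N$. The same holds for Bob.
\end{proof}

\subsubsection*{Few marked paths are found}

A \emph{fragment} is a connected component of $(U,F)$, possibly a single vertex. A source is \emph{settled} if its fragment contains a sink, that is, if its whole path is fixed.

\begin{claim}\label{clm:settled}
The probability that the protocol ends with $|F|\le6\gamma N$ and with at least $\ell/2$ marked sources settled is at most $2^{-\ell}$.
\end{claim}
\begin{proof}
Condition on the transcript before one of Alice's turns, and suppose that $|F|\le6\gamma N$ at that time. Her turn fixes only arcs of $A$. Hence, if an unsettled source becomes settled in this turn, its path consists of its current fragment followed by $j\ge1$ other current fragments, joined by $j$ unfixed arcs of $A$.

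The last of these fragments contains a sink, so there are at most $t$ choices for it. Each of the $j-1$ intermediate fragments is entered at a vertex of $R$ and left from a vertex of $L$. It therefore contains a fixed arc, and there are at most $|F|$ choices for it. The sequence of fragments determines the $j$ arcs.

Different sources use disjoint arcs. By~\eqref{eq:spread} and a union bound, any $h$ given unsettled sources all become settled in this turn with probability at most
\[
\Big(\sum_{j\ge1}t\,(6\gamma N)^{j-1}(11/N)^j\Big)^h\le(22t/N)^h\le(22\gamma/p)^h.
\]
The same bound holds for Bob's turns, with $L$ and $R$ exchanged. Carol's turns settle nothing.

There are at most $2^\ell(2p)^{\ell/2}$ ways to choose $\ell/2$ marked sources and the turn in which each becomes settled. For each choice we multiply the conditional bounds over the turns. The probability in the claim is thus at most $2^\ell(2p)^{\ell/2}(22\gamma/p)^{\ell/2}=(176\gamma)^{\ell/2}\le2^{-\ell}$.
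\end{proof}

\subsubsection*{Unfinished paths hide the parity}

\begin{claim}\label{clm:fourier}
Let $\Pi$ be a complete refined transcript with $|F|\le6\gamma N$, with $|\cX|\ge2^{|U|-2\gamma N}$, and with fewer than $\ell/2$ marked sources settled. Then
\[
\big|\E[(-1)^Z\mid\Pi]\big|\le2^{-\ell}+\Pr(\text{the marked paths contain more than $\gamma N$ arcs of $B$}\mid\Pi).
\]
\end{claim}
\begin{proof}
Let $V_0$ be the union of the fragments of the marked sources, and let $\mathcal F$ be the family of all other fragments. For $J\subseteq\mathcal F$, define
\[
\bias(J)=\E_{x\in\cX}\big[(-1)^{x(V_0)+\sum_{\phi\in J}x(\phi)}\big].
\]
Let $\mathbf J\subseteq\mathcal F$ be the random set of those fragments that lie on marked paths. It is determined by $(A,B)$, so it is independent of $x$ given $\Pi$. Hence $\E[(-1)^Z\mid\Pi]=\E[\bias(\mathbf J)\mid\Pi]$.

The size of $\mathbf J$ is the number of unfixed arcs on the marked paths, so $|\mathbf J|\ge\ell/2$. Half of the arcs of each path belong to $B$, so $|\mathbf J|>2\gamma N$ implies the event in the claim. By Cauchy--Schwarz, it now suffices to prove
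\begin{equation}\label{eq:goal}
\sum_{\ell/2\le j\le2\gamma N}\ \sum_{|J|=j}\Pr(\mathbf J=J\mid\Pi)\cdot\bias(J)^2\le4^{-\ell}.
\end{equation}

Fix $J$ of size $j$, and trace the marked paths in a fixed order. If $\mathbf J=J$, the order in which we meet the fragments of $J$ determines all $j$ unfixed arcs on these paths, because a path ends exactly at a fragment with a sink. Given $\Pi$, the inputs $A$ and $B$ are independent and spread. Thus
\begin{equation}\label{eq:set}
\Pr(\mathbf J=J\mid\Pi)\le j!\,(11/N)^j.
\end{equation}

Next, let $\mu=|\cX|/2^{|U|}\ge2^{-2\gamma N}$. For a uniform $x\in\{0,1\}^U$, the vector $y=(x(\phi)\bmod2)_{\phi\in\mathcal F}$ is uniform in $\{0,1\}^{\mathcal F}$. Define
\[
g(y)=\E\big[\mathbf 1_{\cX}(x)(-1)^{x(V_0)}\ \big|\ y\big].
\]
Then $|g|\le1$, $\E|g|\le\mu$, and $\hat g(J)=\mu\cdot\bias(J)$. Proposition~\ref{prop:hyper} with $\rho=j/(2\gamma N)\le1$ gives
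\begin{equation}\label{eq:level}
\sum_{|J|=j}\bias(J)^2\le\rho^{-j}\mu^{2/(1+\rho)-2}\le\rho^{-j}\mu^{-2\rho}\le(8\gamma N/j)^j.
\end{equation}
By~\eqref{eq:set} and~\eqref{eq:level}, the left side of~\eqref{eq:goal} is at most $\sum_{j\ge\ell/2}(88\gamma)^j\le2(88\gamma)^{\ell/2}\le4^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pp}(a)]
The refined transcript $\Pi$ determines the output, so the advantage is at most $\E_\Pi|\E[(-1)^Z\mid\Pi]|$. By Claims~\ref{clm:small} and~\ref{clm:settled}, Claim~\ref{clm:fourier} applies to $\Pi$ except with probability $2\cdot2^{-\ell}$. Averaging its conclusion and using~\eqref{eq:long}, we bound the advantage by $3\cdot2^{-\ell}+4^{-\ell}$.
\end{proof}

\subsection{Step Four: A One-Round Lower Bound for Path Parity}\label{sec:one}

Assume the hypotheses of Lemma~\ref{lem:pp}(b). We show that two very different inputs of Alice almost never give the same marked vertices.

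\begin{claim}\label{clm:differ}
If $A$ and $A'$ agree on at most $N/200$ points, then $\Pr_B\big(V(A,B)=V(A',B)\big)\le3\cdot4^{-\ell}$.
\end{claim}
\begin{proof}
Consider the permutation $\sigma=(A')^{-1}\circ A$ of $S\cup L$. Call the nonempty intersections of its cycles with $L$ \emph{blocks}. A block of size one is a fixed point of $\sigma$ or comes from a cycle that meets $S$. There are therefore at most $N/200+t\le N/100$ such blocks.

Let $Y=V(A,B)\cap L$. If $V(A,B)=V(A',B)$, then both $A$ and $A'$ map $V(A,B)\cap(S\cup L)$ onto $V(A,B)\cap R$. The former set is then invariant under $\sigma$, so $Y$ is a union of blocks.

In the list of Observation~\ref{obs:list}, with the marked sources traced first, $Y$ consists of the elements of $L$ before the $\ell$-th sink. If $|Y|<\ell$, the first $2\ell$ positions contain at least $\ell$ sinks. This has probability at most $\binom{2\ell}{\ell}(t/N)^\ell\le4^{-\ell}$. By~\eqref{eq:long}, also $\Pr(|Y|>\gamma N)\le4^{-\ell}$.

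Now condition on $|Y|=u$, where $\ell\le u\le\gamma N$. Then $Y$ is uniform among $\binom{N-t}{u}\ge(N/(2u))^u$ sets. Put $\zeta=100u/N\le1$. The number of unions of blocks that have size $u$ is at most
\[
\zeta^{-u}\prod_{\text{blocks }Q}(1+\zeta^{|Q|})\le\zeta^{-u}\exp\Big(\frac{\zeta N}{100}+\frac{\zeta^2N}{2}\Big)\le\Big(\frac{e^2N}{100u}\Big)^u.
\]
So $Y$ is such a union with probability at most $(e^2/50)^u\le4^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pp}(b)]
Let $\Pi$ be Alice's message, which depends only on $A$. The output is a function of $(\Pi,B,x)$. Let $A'$ be an independent sample of Alice's input conditioned on $\Pi$. Then $(A,A')$ is independent of $(B,x)$. By Cauchy--Schwarz, the squared advantage is at most
\[
\E\Big[\E[(-1)^Z\mid\Pi,B,x]^2\Big]=\E\big[(-1)^{x(V(A,B))+x(V(A',B))}\big]=\Pr\big(V(A,B)=V(A',B)\big).
\]
Let $a=\lceil N/200\rceil$. At most $\binom Na(N-a)!=N!/a!$ bijections agree with a given one on $a$ or more points. Consider a message that is sent on exactly $h$ inputs. Its contribution to the probability that $A$ and $A'$ agree on $a$ or more points is at most $\frac{h}{N!}\cdot\frac{N!/a!}{h}=1/a!$. This probability is therefore at most $2^s/a!$.

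For large $N$ we have $\log(a!)\ge(N/400)\log N$, and so $2^s/a!\le2^{-N}\le4^{-\ell}$. With Claim~\ref{clm:differ}, the squared advantage is at most $4\cdot4^{-\ell}$.
\end{proof}

\subsection{Putting Everything Together: Proof of Theorem~\ref{thm:gap}}

We return to the parameters of Section~\ref{sec:graph}. For $0\le i\le M$, let $\cH_i$ be the uniform distribution on $(A,B,x)$ conditioned on $z=1^i0^{M-i}$. For every $(A,B)$, the paths of the groups have disjoint nonempty vertex sets, so $z$ is uniform before this conditioning. Hence $(A,B)$ is uniform under each $\cH_i$, and~\eqref{eq:good} holds under each $\cH_i$.

Suppose that a $p$-pass algorithm distinguishes the two cases with $s$ bits, where either $s\le\gamma N/(2p)$, or $p=1$ and $s\le\gamma(N/2)\log(N/2)$. Since $N\ge n/200$, it suffices to derive a contradiction.

Present $G(A,B,x)$ with the edges coming from $A$ first, those coming from $B$ second, and the rest last. Choose $c_0$ and $C_0$ to fit Lemma~\ref{lem:cost}. By that lemma and~\eqref{eq:good}, the probability of answering ``Case~1'' differs by at least $1/3-2n^{-3}$ between $\cH_M$ and $\cH_0$. Fix the random bits of the algorithm so that this remains true. Alice, Bob, and Carol can generate the three parts of the stream. By writing the memory state on the blackboard, and the answer as the last message, they obtain a deterministic $p$-round protocol with $s$-bit messages.

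Fix $i\in[M]$. Let $\Gamma$ consist of the paths of all groups other than $i$, together with the bits of $x$ on them. Under the uniform distribution, conditioned on $\Gamma$, the rest of the input is a uniform instance of $\PP_{N',t',\ell}$ whose marked sources are group $i$. Here $t'=t-(M-1)\ell$, and $N-N'$ is the number of arcs of $B$ in $\Gamma$. The answer to this instance is $z_i$, which is uniform given $\Gamma$. It follows that $\Gamma$ has the same law under $\cH_{i-1}$ and $\cH_i$. Given $\Gamma$, these two distributions are the smaller instance conditioned on $z_i=0$ and on $z_i=1$.

By~\eqref{eq:good}, we have $N'\ge N-MD=N/2$ except with probability $n^{-3}$. In that case
\[
pt'\le pt=\gamma N/2\le\gamma N'\qquad\text{and}\qquad\log N'\le\ell\le\gamma t'/32,
\]
where the last inequality uses $t'\ge16M\ell$ and $M\ge2/\gamma$. So Lemma~\ref{lem:pp} applies to the protocol with $\Gamma$ built in. The probability of answering ``Case~1'' therefore differs by at most $4\cdot2^{-\ell}+n^{-3}\le5/n^2$ between $\cH_{i-1}$ and $\cH_i$. Summing over the $M\le n$ values of $i$ gives $1/3-2n^{-3}\le5/n$, which is false for large $n$.\qed

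\section{A Matching Algorithm with $p^{O(1)}\log n$ Memory}\label{sec:alg}

The following theorem formalizes Result~\ref{res:alg}.

\begin{theorem}\label{thm:alg}
For every integer $2\le K\le n$, there is an algorithm that estimates $\OPT(G)$ on weighted graphs with ratio $12n/K$, using $O(K\log^{3/2}K)$ passes and $K^{O(1)}\log n$ bits.
\end{theorem}

Result~\ref{res:alg} follows by taking $K=\Theta(p/\log^{3/2}p)$, or by returning $nW$ when $p$ is below a constant. To prove the theorem, we define a statistic $\Phi$ of the graph, relate it to $\OPT(G)$, and then estimate it in the stream.

\subsection{A Structural Result for Graphs of Small Cost}

Assume $W>0$. In this section $V$ is the set of non-isolated vertices, while $n$ still counts all vertices. Let $d_v$ be the weighted degree of $v$, and let $P(u,v)=w(uv)/d_u$. A \emph{random edge} $(u,v)$ is an ordered pair drawn with probability $w(uv)/(2W)$. Each of its endpoints has the stationary distribution $d_v/(2W)$. Set
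\[
b=K\lceil\sqrt{\log K}\rceil,\qquad\beta=2/b^2,\qquad k=K^2b^2,\qquad\Lambda=Kk,\qquad\tau=\beta/\Lambda.
\]
Since $b\le K^2$, we have $k\le K^6$ and $\Lambda\le K^7$.

Consider the walk from $v$ that stops with probability $\beta$ before each move, and otherwise moves according to $P$. The distribution of its last vertex is the \emph{PageRank vector} $\pr_v=\beta\sum_{i\ge0}(1-\beta)^ie_vP^i$, where $e_v$ is the unit row vector at $v$. Reversibility gives
\begin{equation}\label{eq:reverse}
d_v\,\pr_v(c)=d_c\,\pr_c(v).
\end{equation}
Let $\lambda_v(c)=1+d_c/d_v$. We define the \emph{regularized vector} $r_v$ by
\begin{equation}\label{eq:fixed}
r_v=\big(\beta e_v+(1-\beta)r_vP-\tau\lambda_v\big)_+.
\end{equation}
The right side is an $\ell_1$-contraction as a function of $r_v$, so the solution exists and is unique. The two terms of $\lambda_v$ control the size and the volume of its support.

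\begin{claim}\label{clm:reg}
For every $v\in V$:
\begin{enumerate}
\item[(i)] $0\le r_v\le\pr_v$;
\item[(ii)] $\lambda_v(\supp r_v)\le\Lambda$;
\item[(iii)] for every set $C\ni v$, we have $1-r_v(V)\le\esc(v,C)+\lambda_v(C)/\Lambda$, where $\esc(v,C)$ is the probability that the walk from $v$ leaves $C$ before it stops.
\end{enumerate}
\end{claim}
\begin{proof}
The map in~\eqref{eq:fixed} is monotone and sends $\pr_v$ to a vector that is at most $\pr_v$. Iterating it from $0$ proves (i). Summing~\eqref{eq:fixed} over the support gives $r_v(V)\le\beta+(1-\beta)r_v(V)-\tau\lambda_v(\supp r_v)$, which proves (ii).

For (iii), let $h$ be the column vector equal to $1-\esc(c,C)$ at $c\in C$ and to $0$ elsewhere. The vector $h-(1-\beta)Ph$ equals $\beta$ on $C$ and is nonpositive elsewhere. By~\eqref{eq:fixed}, we have $r_v-(1-\beta)r_vP\ge\beta e_v-\tau\lambda_v$. Multiplying by $h$ gives $\beta r_v(V)\ge\beta h(v)-\tau\lambda_v(C)$.
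\end{proof}

Complete $r_v$ to a probability distribution $\mu_v$ by placing the missing mass on a symbol $\bot_v$ that is private to $v$. Our statistic is the following expectation over a random edge:
\[
\Phi=\E\|\mu_u-\mu_v\|_1=\E\big[\|r_u-r_v\|_1+2-r_u(V)-r_v(V)\big].
\]

\begin{lemma}\label{lem:sound}
For every graph, $\OPT(G)\le W(n\Phi+1+\Lambda^2)$.
\end{lemma}
\begin{proof}
Draw labels $\xi_v\sim\mu_v$ by Proposition~\ref{prop:coupling}. Take a tree whose root splits the graph into the label classes and the isolated vertices. An edge $(u,v)$ pays $n$ per unit weight if $\xi_u\ne\xi_v$. Otherwise it pays at most the size of the class of $u$. The first kind of payment totals at most $nW\Phi$ in expectation.

If $r_z(c)>0$, then $d_c/d_z\le\Lambda$ by Claim~\ref{clm:reg}(ii). Hence $r_z(c)\le\pr_z(c)\le\Lambda\pr_c(z)$ by~\eqref{eq:reverse}. It follows that $\sum_zr_z(c)\le\Lambda$ for every $c$. Also $|\supp r_u|\le\Lambda$. The expected size of the class of $u$ is thus at most $1+\sum_{c\in\supp r_u}\sum_zr_z(c)\le1+\Lambda^2$.
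\end{proof}

\begin{lemma}\label{lem:complete}
If $\OPT(G)\le KW$, then $\Phi\le20/K$.
\end{lemma}
\begin{proof}
Partition $V$ by the maximal clusters of size at most $k$ in an optimal tree. Let $C_v$ be the part containing $v$. An edge between parts pays more than $k$ per unit weight, so a random edge crosses the partition with probability at most $\delta=K/k$.

Let $v$ be stationary. Each move of the walk from $v$ is a random edge, and the expected number of moves is at most $1/\beta$. Therefore $\E\,\esc(v,C_v)\le\delta/\beta$. Moreover,
\[
\E\,\lambda_v(C_v)\le k+\sum_{\text{parts }C}|C|\cdot\frac{d(C)}{2W}\le2k.
\]
Claim~\ref{clm:reg} now gives $\E\|\mu_v-\pr_v\|_1=2\,\E[1-r_v(V)]\le2\delta/\beta+4k/\Lambda$.

Let $P^0$ be the chain that stays in place whenever $P$ would cross the partition. It is reversible with respect to the same stationary distribution. Its PageRank vector $\pr_v^0$ is supported on $C_v$. Coupling the two walks gives $\|\pr_v-\pr_v^0\|_1\le2\,\esc(v,C_v)$, so
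\begin{equation}\label{eq:close}
\E\|\mu_v-\pr_v^0\|_1\le4\delta/\beta+4k/\Lambda.
\end{equation}

For a random edge $(u,v)$, let $v'=v$ if $v\in C_u$, and $v'=u$ otherwise. Then $(u,v')$ is a stationary step of $P^0$. Put $\nu_u=\sum_cP^0(u,c)\pr_c^0$, so that $\pr_u^0=\beta e_u+(1-\beta)\nu_u$. Let $H$ denote entropy in nats. Concavity gives $H(\pr_u^0)\ge(1-\beta)H(\nu_u)$. Also $H(\nu_u)\le\ln k$, since $\nu_u$ is supported on $C_u$. As $u$ and $v'$ have the same distribution,
\[
\E\,\mathrm{KL}(\pr_{v'}^0\,\|\,\nu_u)=\E H(\nu_u)-\E H(\pr_{v'}^0)=\E\big[H(\nu_u)-H(\pr_u^0)\big]\le\beta\ln k.
\]
Pinsker's and Jensen's inequalities give $\E\|\pr_{v'}^0-\nu_u\|_1\le\sqrt{2\beta\ln k}$. We also have $\|\nu_u-\pr_u^0\|_1\le2\beta$ and $\Pr(v'\ne v)\le\delta$. Applying~\eqref{eq:close} to both endpoints, we conclude that
\[
\Phi\le\sqrt{2\beta\ln k}+2\beta+2\delta+\frac{8\delta}{\beta}+\frac{8k}{\Lambda}\le\frac{5+2+1+4+8}{K}.\qedhere
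\]
\end{proof}

\subsection{The Streaming Algorithm}

Iterating~\eqref{eq:fixed} directly converges in about $1/\beta=b^2/2$ steps. Acceleration reduces this to about $b$, and the iterates remain sparse.

\begin{lemma}\label{lem:compute}
Given $v$, one can compute a vector within $\ell_1$-distance $1/(8K)$ of $r_v$, using $O(b\log K)$ passes and $K^{O(1)}\log n$ bits.
\end{lemma}
\begin{proof}
Use the inner product $\langle x,y\rangle=\sum_cx(c)y(c)\,d_v/d_c$ and its norm $\|\cdot\|$. The map $x\mapsto xP$ is self-adjoint and has norm at most $1$. Hence
\[
f(x)=\tfrac12\langle x,\,x-(1-\beta)xP\rangle-\beta\langle x,e_v\rangle
\]
is $2$-smooth and $\beta$-strongly convex. Let $g(x)=\tau\langle x,\lambda_v\rangle$ for $x\ge0$, and $g(x)=\infty$ otherwise. Equation~\eqref{eq:fixed} says that $r_v=\operatorname{prox}_g(r_v-\nabla f(r_v))$, so $r_v$ minimizes $F=f+g$. Starting from $x_0=y_0=0$, the iteration of Proposition~\ref{prop:fista} is
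\begin{gather*}
z_j=\tfrac12\big(y_j+(1-\beta)y_jP+\beta e_v\big),\qquad x_{j+1}=\big(z_j-\tfrac\tau2\lambda_v\big)_+,\\
y_{j+1}=x_{j+1}+\tfrac{b-1}{b+1}(x_{j+1}-x_j).
\end{gather*}

\emph{Convergence.} Claim~\ref{clm:reg}(i) and~\eqref{eq:reverse} give $\|r_v\|^2\le\sum_cr_v(c)\pr_c(v)\le1$. Also $F(0)-F(r_v)\le\beta r_v(v)\le\beta$. By Proposition~\ref{prop:fista} and strong convexity,
\begin{equation}\label{eq:rate}
\|x_j-r_v\|^2\le3(1-1/b)^j.
\end{equation}
In particular, $\|x_j\|\le3$, $\|y_j\|\le9$, and $\|z_j\|\le10$ for all $j$.

\emph{Sparsity.} If $x_{j+1}(c)>0$, then $z_j(c)>\tau\lambda_v(c)/2$. Since $\lambda_v(c)\ge d_c/d_v$, this coordinate contributes at least $\tau^2\lambda_v(c)/4$ to $\|z_j\|^2$. Thus, for all $j$,
\[
\lambda_v(\supp x_j)\le\Lambda':=400/\tau^2=K^{O(1)}.
\]
Each of $y_j$ and $x_j-r_v$ is supported on a set of $\lambda_v$-weight at most $2\Lambda'$. Any such vector $y$ has at most $2\Lambda'$ nonzero entries, and $\|y\|_1\le\sqrt{2\Lambda'}\,\|y\|\le\Lambda'\|y\|$ by Cauchy--Schwarz. So $\|y_j\|_1\le9\Lambda'$, and by~\eqref{eq:rate}, $O(b\log K)$ iterations give the required accuracy.

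\emph{Implementation.} We first compute $d_v$. We store the nonzero entries of $x_j$ and $y_j$, with the degrees of the corresponding vertices. Suppose that $x_{j+1}(c)>0$ for some $c\notin\supp y_j\cup\{v\}$. Then $(y_jP)(c)>\tau$, so $P(u,c)>\tau/(9\Lambda')$ for some $u\in\supp y_j$. Each $u$ has at most $9\Lambda'/\tau$ such neighbors, and one pass finds them because $d_u$ is known.

These neighbors, together with $\supp y_j\cup\{v\}$, form a set of $K^{O(1)}$ vertices that contains $\supp x_{j+1}$. A second pass records their degrees and all edges between them. This determines $x_{j+1}$ and $y_{j+1}$ exactly. All numbers are rational and of magnitude $K^{O(1)}$, and each iteration multiplies their common denominator by $K^{O(1)}$ integers of $O(\log n)$ bits. Exact arithmetic therefore needs $K^{O(1)}\log n$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $K^{15}>n$, we store the graph in $O(n^2\log n)=K^{O(1)}\log n$ bits and compute $\OPT(G)$ by exhaustive search. So assume $K^{15}\le n$.

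In the first pass we compute $W$, and draw $O(K^2)$ independent random edges by reservoir sampling. If $W=0$, we return $0$. Otherwise we run Lemma~\ref{lem:compute} in parallel on all sampled endpoints. This gives $\|\mu_u-\mu_v\|_1\in[0,2]$ for each sampled edge to within $1/(2K)$. By Chebyshev's inequality, the average $\hat\Phi$ of the computed values satisfies $|\hat\Phi-\Phi|\le1/K$ with probability at least $9/10$. Assume that this holds.
\begin{itemize}
\item If $\hat\Phi\le21/K$, we return $W(22n/K+1+\Lambda^2)$. This is at least $\OPT(G)$ by Lemma~\ref{lem:sound}. Since $\OPT(G)\ge2W$ and $\Lambda^2\le K^{14}\le n/K$, the ratio is at most $12n/K$.
\item If $\hat\Phi>21/K$, we return $nW\ge\OPT(G)$. Here $\Phi>20/K$, so $\OPT(G)>KW$ by Lemma~\ref{lem:complete}. The ratio is at most $n/K$.
\end{itemize}
The algorithm makes $O(b\log K)=O(K\log^{3/2}K)$ passes and uses $K^{O(1)}\log n$ bits.
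\end{proof}

\begin{thebibliography}{ACLMW22}
\small

\bibitem[ACL06]{ACL06} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

\bibitem[ACLMW22]{ACLMW22} S.~Assadi, V.~Chatziafratis, J.~{\L}\k{a}cki, V.~Mirrokni, and C.~Wang. Hierarchical clustering in graph streams: Single-pass algorithms and space lower bounds. COLT 2022. arXiv:2206.07554.

\bibitem[AKLP22]{AKLP22} A.~Agarwal, S.~Khanna, H.~Li, and P.~Patil. Sublinear algorithms for hierarchical clustering. NeurIPS 2022. arXiv:2206.07633.

\bibitem[AN21]{AN21} S.~Assadi and Vishvajeet~N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC 2021. arXiv:2104.04908.

\bibitem[AS23]{AS23} S.~Assadi and J.~Sundaresan. (Noisy) gap cycle counting strikes back: Random order streaming lower bounds for connected components and beyond. STOC 2023. arXiv:2305.11053.

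\bibitem[BDKY15]{BDKY15} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability} 43, 2015.

\bibitem[Bec17]{Beck17} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Bol88]{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics} 9, 1988.

\bibitem[CWXZ25]{CWXZ25} V.~Cohen-Addad, D.~P.~Woodruff, S.~Xie, and S.~Zhou. Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. arXiv:2510.18180, 2025.

\bibitem[Das16]{Das16} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.

\bibitem[FM26]{FM26} K.~Fountoulakis and D.~Mart\'inez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.

\bibitem[FMW25]{FMW25} Y.~Fei, D.~Minzer, and S.~Wang. Multi-pass streaming lower bounds for approximating Max-Cut. arXiv:2503.23404, 2025.

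\bibitem[FMW26]{FMW26} Y.~Fei, D.~Minzer, and S.~Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.

\bibitem[FRSCM19]{FRSCM19} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and M.~W.~Mahoney. Variational perspective on local graph clustering. \emph{Mathematical Programming} 174, 2019.

\bibitem[GKKRW07]{GKKRW07} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

\bibitem[GPW17]{GPW17} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. FOCS 2017.

\bibitem[HKNO09]{HKNO09} A.~Hassidim, J.~A.~Kelner, H.~N.~Nguyen, and K.~Onak. Local graph partitions for approximation and testing. FOCS 2009.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

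\bibitem[KSS21]{KSS21} A.~Kumar, C.~Seshadhri, and A.~Stolman. Random walks and forbidden minors III: $\mathrm{poly}(d/\varepsilon)$-time partition oracles for minor-free graph classes. FOCS 2021. arXiv:2102.00556.

\bibitem[KT02]{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM} 49, 2002.

\bibitem[MYZ24]{MYZ24} X.~Mao, G.~Yang, and J.~Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[VY11]{VY11} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

\end{thebibliography}

\end{document}
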